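# Confounded but Identified: Learning Position Bias from Co-Clicks, without Swaps or Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Two-tower models separate position bias from relevance through document swaps or through a correctly specified relevance tower. A deterministic ranker that uses unrecorded information leaves neither available. We prove that position bias is still identified in this setting, from the rates at which pairs of ranks are clicked together. No features, scores, document identities or randomization are used. We assume that a list consists of i.i.d. candidates sorted by a hidden score, that expected relevance does not decrease with this score, and that lists come in pairs from an otherwise arbitrary context.

In the multiplicative model, each document may be shown only once. For a fixed list length, the minimax error from $n$ pairs has order $\min\{n^{-1/4},1/(\lambda\sqrt n)\}$, where $\lambda$ measures the strength of the logging policy. Stronger policies therefore make estimation easier. In the additive model, a convex program recovers the bias, and $\Theta(\log(1/\varepsilon))$ impressions per list are necessary and sufficient for accuracy $\varepsilon$.

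## 1 Introduction

A top-ranked document collects clicks because it is relevant and because it is on top. Two-tower models try to separate these causes by fitting one function of document features and one of position [7, 18]. In simulations, they do so less well as the ranker that produced the logs improves [12, 19].

Hager, Zoeter and de Rijke [8] trace this effect to misspecification. They show that swaps or overlapping features identify a well-specified model. If the logging policy knows something about relevance that the relevance tower does not, that knowledge leaks into the estimated position bias. Their remedy reweights by display propensities, so it needs a randomized policy. This leaves open the case that motivates their study: a single deterministic ranker that uses information we cannot see. Such logs appear to be both unidentified and confounded.

They are, if clicks are examined one at a time. But consider two documents with i.i.d. relevance of mean $r$, sorted by an unknown rule. Let $R_k$ be the relevance at rank $k$ and $m_k=\mathbb E R_k$, and let the click $C_k$ have probability $p_kR_k$. Sorting changes neither the sum nor the product of the relevances, so $m_1+m_2=2r$ and $\mathbb E[R_1R_2]=r^2$. Hence

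$$
\kappa:=\frac{\mathbb E[C_1C_2]}{\mathbb E C_1\,\mathbb E C_2}=\frac{(m_1+m_2)^2}{4m_1m_2}.
$$

The position bias has cancelled. If $m_1\ge m_2$, then $m_1/m_2=(\sqrt\kappa+\sqrt{\kappa-1})^2$, and the click-through rates give $p_1/p_2$. Co-clicks measure how much confounding the ranker introduced.

For $K$ ranks, this reasoning gives $K-1$ coupled quadratic equations, which can have many roots. We ask:

- **(RQ1)** Do co-clicks identify position bias for lists of every length?
- **(RQ2)** How does the strength of the logging policy affect the best achievable error?
- **(RQ3)** What does it take to do the same in the additive model?

Our contributions are:

- A proof of global identifiability for the multiplicative model, with a stability bound polynomial in $K$ (Theorem 3).
- Upper and lower bounds that match in sample size and policy strength (Theorems 4 and 5), and a guarantee for arbitrarily misspecified rankers (Corollary 6).
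- A convex estimator for the additive model, and the exact order of the number of impressions per list that this model needs (Theorems 7 and 8).

## 2 Related Work

*Identifiability.* Oosterhuis [15] shows that click probabilities need not determine the parameters of a click model. Chen et al. [3] prove that they do exactly when a graph of swaps is connected, and Hager et al. [8] replace swaps by feature overlap. These results concern the click probabilities of single documents. We use joint clicks and a sampling assumption on the candidates, and obtain identification even when the swap graph has no edges.

*Logging policy confounding.* Existing estimators of position effects draw on randomization [10], several rankers [1], past A/B tests [4], or logged scores [14]. Others adjust for the policy through observed features [12, 19], most recently with control functions that require heteroskedastic ranking residuals [9]. Closest in spirit is the mixture-based correction of Vardasbi et al. [17], which also avoids features. It assumes two relevance classes and enough impressions per document to separate them. To our knowledge, no earlier result identifies position bias under a hidden score from one impression per document and no features.

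*Order statistics.* The basic moment identity that we use, Eq. (8), is known for order statistics, where it serves to check and shorten covariance calculations [2, 11]. Our contribution is to invert it when every rank is distorted by an unknown bias. Identification from excess variance has a precedent in the study of peer effects [5], and our convex program is a form of matrix scaling [13].

## 3 Two-Tower Models

We first describe how lists are produced.

**Assumption 1 (Sampling).** A context $q$ is drawn from an arbitrary distribution. Given $q$, a list consists of $K\ge2$ i.i.d. candidates, each with features $X$, score $S$ and relevance $R$. The law of $(X,S,R)$ may depend on $q$ in any way. The candidates are displayed by decreasing score, with ties broken by independent uniform labels. For each of $n$ independent contexts we observe the clicks $C$ and $C'$ on two lists, generated independently given $q$.

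**Assumption 2 (Monotone policy).** $\mathbb E[R\mid S,q]$ is nondecreasing in $S$.

Nothing but the clicks is observed. A pair may be two visits by one user to a feed with fresh candidates. If the candidate law is the same in all contexts, any two lists form a pair.

Assumption 2 holds for the expert policy $S=R$, and for any ranker that is calibrated within contexts, whatever hidden features it uses. It also holds for relevance plus independent log-concave noise, such as the uniform noise used in [8, 19].

In the *multiplicative* two-tower model [7], also called the position-based model, $R\in[0,1]$ and clicks are independent given the context and candidates, with

$$
P(C_k=1\mid q,\text{candidates})=p_kR_k,\qquad p_k\in(0,1]. \tag{1}
$$

We assume $\mathbb EC_k>0$ for all $k$. Only ratios of the $p_k$ can be identified. Section 6 treats the *additive* model.

Let $U$ be the quantile of a candidate's tie-broken score within its context, counted from the top. Given $q$, it is uniform on $[0,1]$, and $\rho(u)=\mathbb E[R\mid U=u,q]$ is nonincreasing. The displayed quantiles $U_1<\dots<U_K$ are uniform order statistics. Given these and $q$, the relevances $R_k$ are independent with means $\rho(U_k)$.

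We write $m_k=\mathbb E[R_k\mid q]$, leaving the dependence of $\rho$ and $m_k$ on $q$ implicit. The *strength* of the policy at rank $l<K$ is

$$
\Lambda_l=\mathbb E\big[m_{l+1}(m_l-m_{l+1})\big]\ge0 .
$$

## 4 RQ1: Identifiability from Co-Clicks

We look for the weights $w^*_k=1/p_k$. We define an observable criterion, show that $w^*$ satisfies it, and then show that only multiples of $w^*$ do. Throughout, $i,k\in\{1,\dots,K\}$ and $j,l\in\{1,\dots,K-1\}$.

### 4.1 An observable criterion

A document deleted from a uniformly random rank is independent of the list that remains, given $q$. Correctly weighted clicks must reflect this independence.

After rank $i$ is deleted, the $j$-th remaining document is the one displayed at rank $j_i=j+\mathbf 1\{i\le j\}$. For $x,y\in\mathbb R^K$, define

$$
B_j(x,y)=\mathbb E\sum_{i=1}^K x_{j_i}C_{j_i}\Big(y_iC_i-\frac1K\sum_{k=1}^K y_kC'_k\Big),
\qquad Q_j(x,y)=B_j(x,y)+B_j(y,x).
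$$

For positive weights $w$, let $w^{[l]}$ be $w$ with all coordinates after the $l$-th set to zero. Put

$$
J_{jl}(w)=-Q_j(w,w^{[l]}),\qquad
\mu_l(w)=J_{ll}(w)-\sum_{j\ne l}|J_{jl}(w)|,
$$

$$
\Lambda_l(w)=\mathbb E\big[w_{l+1}C'_{l+1}(w_lC_l-w_{l+1}C_{l+1})\big].
$$

The matrix $J(w)$ records how the quantities $B_j(w,w)$ respond when the top $l$ weights are scaled together. The number $\mu_l(w)$ is the margin by which its $l$-th column is diagonally dominant. Note that $\Lambda_l(w^*)=\Lambda_l$. Our criterion is

$$
\Phi(w)=\sum_j|Q_j(w,w)|+\sum_l\Big(\frac{|\Lambda_l(w)|}{K}-\mu_l(w)\Big)_+ . \tag{2}
$$

It depends on the logs only through the co-click rates $\mathbb E[C_iC_k]$, $i\neq k$, and $\mathbb E[C_iC'_k]$.

### 4.2 The true weights satisfy the criterion

Fix a context, and let $V_1<\dots<V_{K-1}$ be the order statistics of $K-1$ uniform variables. With expectations conditional on $q$, define

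$$
H(u)=\int_0^u\rho,\qquad h(u)=H(u)-uH(1),
$$

$$
c_{jl}=-\operatorname{Cov}\big(\rho(V_j),H(V_l)\big),\qquad e_l=\mathbb E\big[\rho(V_l)h(V_l)\big].
$$

**Lemma 1 (Deletion identities).** *We have $Q_j(w^*,w^*)=0$ and $J_{jl}(w^*)=K\,\mathbb E_q[c_{jl}+\mathbf 1\{j=l\}e_l]$.*

*Proof.* Condition on $q$ and delete a uniformly random rank $I$. This amounts to deleting a fixed candidate before sorting. Hence $W=U_I$ is uniform and independent of the remaining quantiles $V_j=U_{j_I}$, and $I\le l$ exactly when $W<V_l$. Since $j_i\ne i$, the context contributes

$$
K\,\mathbb E\Big[x_{j_I}\,\rho(V_j)\big(y_I\rho(W)-\mathbb E[y_I\rho(W)]\big)\Big] \tag{3}
$$

to $B_j(xw^*,yw^*)$, where products of vectors are coordinatewise. We evaluate (3) in three cases.

- If $x=y=\mathbf 1$, it vanishes by independence.
- If $x=\mathbf 1$ and $y=\mathbf 1^{[l]}$, then $\mathbb E[y_I\rho(W)\mid V]=H(V_l)$, so (3) equals $-Kc_{jl}$.
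- If $x=\mathbf 1^{[l]}$ and $y=\mathbf 1$, then $x_{j_I}$ is constant for $j\ne l$, and (3) vanishes. For $j=l$ we have $x_{j_I}=\mathbf 1\{W>V_l\}$. As $\int_u^1(\rho-H(1))=-h(u)$, (3) equals $-Ke_l$.

Averaging over $q$ proves the lemma. ∎

The next lemma is the central step. The extra diagonal term $e_l$ turns out to equal the entire column sum of $c$.

**Lemma 2 (Diagonal dominance).** *For every $l$, $\mu_l(w^*)\ge\Lambda_l/K$.*

*Proof.* Fix $q$ and $l$. Let $F$ be the distribution function of $V_l$. Its density is

$$
f(u)=(K-1)\,P\big(\mathrm{Bin}(K-2,u)=l-1\big)\le K-1 .
$$

*Step 1: $c_{jl}\ge0$.* Given $V_l=u$, the variable $V_j$ has the law of $uZ$ if $j<l$, and of $u+(1-u)Z$ if $j>l$. Here $Z$ is a beta variable whose law does not depend on $u$. So $\mathbb E[\rho(V_j)\mid V_l=u]$ is nonincreasing in $u$ for every $j$. Since $H$ is nondecreasing, Chebyshev's covariance inequality gives $c_{jl}\ge0$.

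*Step 2: $\sum_jc_{jl}=e_l$.* Let $W_1,\dots,W_{K-1}$ be the unsorted uniform variables, so that $\sum_j\rho(V_j)=\sum_j\rho(W_j)$. We have

$$
P(V_l>u\mid W_1)=P\big(\mathrm{Bin}(K-2,u)\le l-1\big)-\mathbf 1\{W_1\le u\}\frac{f(u)}{K-1},
$$

and $\operatorname{Cov}(\rho(W_1),\mathbf 1\{W_1\le u\})=h(u)$. By symmetry in the $W_j$,

$$
\operatorname{Cov}\Big(\sum_j\rho(V_j),\,\mathbf 1\{V_l>u\}\Big)=-f(u)h(u).
$$

Multiply by $\rho(u)$ and integrate. Since $H(V_l)=\int_0^1\rho(u)\mathbf 1\{V_l>u\}\,du$, we obtain $\sum_jc_{jl}=\int\rho hf=e_l$.

Together with Lemma 1, Steps 1 and 2 give

$$
\mu_l(w^*)=2K\,\mathbb E_q[c_{ll}]. \tag{4}
$$

*Step 3: a lower bound on $c_{ll}$.* Let $\tilde H(u)=\int_0^u\rho f$ and $\nu=\tilde H(1)=\mathbb E\rho(V_l)$. Then

$$
\mathbb E[\rho(V_l)\tilde H(V_l)]=\nu^2/2,\qquad \mathbb E\tilde H(V_l)=\int\rho f(1-F).
$$

The function $(K-1)H-\tilde H$ is nondecreasing, so Chebyshev's inequality gives

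$$
(K-1)c_{ll}\ge-\operatorname{Cov}\big(\rho(V_l),\tilde H(V_l)\big)
=\nu\int\rho f\,(\tfrac12-F)=\frac\nu2\int\rho\,\big(F(1-F)\big)'.
$$

Let $b(u)=P(U_l\le u<U_{l+1})=\binom Kl u^l(1-u)^{K-l}$, so that $m_l-m_{l+1}=\int\rho\,b'$. We have $F(u)=P(\mathrm{Bin}(K-1,u)\ge l)$. Keeping one term of each binomial tail shows that, for $0<u<1$,

$$
F(u)\ge\frac{b(u)}{K(1-u)},\qquad 1-F(u)\ge\frac{b(u)}{Ku}.
$$

Hence $\frac1{F(1-F)}=\frac1F+\frac1{1-F}\le\frac Kb$. So $F(1-F)-b/K$ is nonnegative, and it vanishes at $0$ and $1$. Integration by parts against the nonincreasing function $\rho$ gives

$$
\int\rho\,\big(F(1-F)\big)'\ge\frac{m_l-m_{l+1}}K .
$$

Finally, $V_l\le U_{l+1}$ in the coupling of Lemma 1, so $\nu\ge m_{l+1}$. Thus $2Kc_{ll}\ge m_{l+1}(m_l-m_{l+1})/(K-1)$, and (4) completes the proof. ∎

### 4.3 No other weights do

For positive weights $w$, let $v_k=w_kp_k$ and $v_{\min}=\min_kv_k$. We measure the error between ranks $l$ and $l+1$ by

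$$
t_l(w)=\Big|\log\frac{w_{l+1}}{w_l}-\log\frac{p_l}{p_{l+1}}\Big|=\Big|\log\frac{v_l}{v_{l+1}}\Big|.
$$

**Theorem 3 (Identifiability from co-clicks).** *Under Assumptions 1 and 2 and model (1), $\Phi(w^*)=0$, and every $w\in(0,\infty)^K$ satisfies*

$$
\sum_l\max\Big\{\Lambda_l\,t_l(w),\ \mathbb E[m_{l+1}^2]\,t_l(w)^2\Big\}\le\frac{K\,\Phi(w)}{v_{\min}^2}. \tag{5}
$$

*In particular, $\Phi(w)=0$ if and only if $w$ is a multiple of $w^*$. The co-click rates determine $p$ up to a common factor.*

*Proof.* Lemmas 1 and 2 give $\Phi(w^*)=0$. For general $w$, put

$$
d_l=v_l-v_{l+1},\qquad d'_l=\frac1{v_{l+1}}-\frac1{v_l}=\frac{d_l}{v_lv_{l+1}} .
$$

These two numbers have the same sign. Each weight vector can be expanded in the truncations of the other:

$$
w=v_Kw^*+\sum_ld_l\,w^{*[l]},\qquad w^*=\frac{w}{v_K}-\sum_ld'_l\,w^{[l]} .
$$

By bilinearity and Lemma 1,

$$
Q_j(w^*,w)=-\big(J(w^*)d\big)_j,\qquad Q_j(w,w^*)=\frac{Q_j(w,w)}{v_K}+\big(J(w)d'\big)_j .
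$$

Since $Q_j$ is symmetric,

$$
\big(J(w^*)d\big)_j+\big(J(w)d'\big)_j=-\frac{Q_j(w,w)}{v_K}.
$$

Multiply by the common sign of $d_j$ and $d'_j$ and sum over $j$. Bounding the off-diagonal terms by their absolute values gives

$$
\sum_l|d_l|\,\mu_l(w^*)+\sum_l|d'_l|\,\mu_l(w)\le\frac1{v_{\min}}\sum_j|Q_j(w,w)| .
$$

Apply Lemma 2 to the first sum. In the second, $\mu_l(w)$ is at least $|\Lambda_l(w)|/K$ minus the $l$-th penalty term of (2), and $|d'_l|\le1/v_{\min}$. Therefore

$$
\sum_l|d_l|\Big(\Lambda_l+\frac{|\Lambda_l(w)|}{v_lv_{l+1}}\Big)\le\frac{K\,\Phi(w)}{v_{\min}} . \tag{6}
$$

The two lists are independent given $q$, so $\Lambda_l(w)=v_{l+1}\mathbb E[m_{l+1}(v_lm_l-v_{l+1}m_{l+1})]$. Equivalently,

$$
\frac{\Lambda_l(w)}{v_lv_{l+1}}=\Lambda_l+\frac{d_l}{v_l}\,\mathbb E[m_{l+1}^2].
$$

The bracket in (6) is thus at least $\max\{\Lambda_l,\ |d_l|\,\mathbb E[m_{l+1}^2]/v_l\}$. The logarithmic mean is at least the geometric mean, so $|d_l|\ge\sqrt{v_lv_{l+1}}\,t_l$. It follows that $|d_l|\ge v_{\min}t_l$ and $d_l^2/v_l\ge v_{\min}t_l^2$, which proves (5).

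For the last claim, $\Phi$ is homogeneous of degree two, so it vanishes at multiples of $w^*$. Conversely, $\mathbb E[m_{l+1}^2]\ge(\mathbb EC_{l+1})^2>0$, so $\Phi(w)=0$ forces every $t_l$ to vanish. ∎

Thus, *a single deterministic ranker with a hidden monotone score produces logs that identify position bias, even if no document is ever displayed twice.*

## 5 RQ2: Influence of the Logging Policy

### 5.1 Estimation error

Suppose that $\mathbb EC_k\ge\beta$ for all $k$, for a known $\beta>0$. Let $\hat\Phi$ be (2) computed from the empirical co-click rates, and let $\hat w$ minimize $\hat\Phi$ over $[1,1/\beta]^K$.

**Theorem 4 (Upper bound).** *Let $\eta=8K^4\beta^{-4}\sqrt{\log(4K^2/\delta)/(2n)}$. Under the assumptions of Theorem 3, with probability at least $1-\delta$,*

$$
\sum_l\max\big\{\Lambda_lt_l(\hat w),\ \beta^2t_l(\hat w)^2\big\}\le\eta,
\qquad\text{and hence}\qquad
t_l(\hat w)\le\min\Big\{\frac{\sqrt\eta}{\beta},\frac{\eta}{\Lambda_l}\Big\}.
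$$

*Proof.* There are at most $2K^2$ co-click rates. By Hoeffding's inequality, with probability at least $1-\delta$ each is estimated to within $\epsilon=\sqrt{\log(4K^2/\delta)/(2n)}$.

On this event, for all $w\in[1,1/\beta]^K$, each of the $K(K-1)$ numbers $Q_j(w,w)$ and $J_{jl}(w)$ has error at most $4K\epsilon/\beta^2$. Each $\Lambda_l(w)$ has error at most $2\epsilon/\beta^2$. So $|\hat\Phi-\Phi|\le4K^3\epsilon/\beta^2$ on the box.

The box contains $w^*$, because $\beta\le p_k\le1$. Hence $\Phi(\hat w)\le8K^3\epsilon/\beta^2$. Apply (5) with $v_{\min}\ge\beta$ and $\mathbb E[m_{l+1}^2]\ge\beta^2$. ∎

The estimator does not need to know the strength of the policy. Both of its rates are optimal.

**Theorem 5 (Lower bound).** *For each $K\ge2$ there is $c_K>0$ with the following property. For every $n\ge1$, $\lambda\in[0,c_K]$, rank $l$ and estimator $\hat w$, some model satisfying the assumptions of Theorem 3, with all $\mathbb EC_k=1/4$ and all $\Lambda_j\ge\lambda$, has*

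$$
P\Big(t_l(\hat w)\ge c_K\min\Big\{n^{-1/4},\frac1{\lambda\sqrt n}\Big\}\Big)\ge\frac14 .
$$

*Proof.* Use a single context. For $|a|\le1/2$, let

$$
R=\rho_a(U)=\tfrac12+a(\tfrac12-U),\qquad
m_k=\tfrac12+a\Big(\tfrac12-\tfrac k{K+1}\Big),\qquad p_k=\frac1{4m_k}. \tag{7}
$$

Then $\mathbb EC_k=1/4$. For $a\ge0$, Assumption 2 holds and $\Lambda_j\ge a/(4(K+1))$.

Given the quantiles, rank $k$ is clicked with probability $\frac14\big(1+a(\mathbb EU_k-U_k)/m_k\big)$, which lies in $[1/12,3/4]$. So the probability $P_a(c)$ of any click vector $c$ is at least $12^{-K}$ and is smooth in $a$. Its derivative at $a=0$ is the expectation of a linear combination of the variables $\mathbb EU_k-U_k$, which is zero. For $0\le a\le a'\le1/2$ it follows that $|P_{a'}(c)-P_a(c)|=O_K(a'^2-a^2)$, and so

$$
\mathrm{KL}(P_{a'}\Vert P_a)\le\chi^2(P_{a'}\Vert P_a)=O_K\big((a'^2-a^2)^2\big).
$$

Take $c_K\le1/(16(K+1))$ and $a=4(K+1)\lambda\le1/4$. Let $a'^2=a^2+c_0/\sqrt n$, where $c_0\le1/16$ depends only on $K$ and is small enough that the divergence over $2n$ lists is at most $1/2$. By Pinsker's inequality, the total variation distance between the two datasets is at most $1/2$.

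The derivative of $\log(p_{l+1}/p_l)$ in $a$ is $1/(2(K+1)m_lm_{l+1})\ge1/(2(K+1))$. Moreover,

$$
a'-a=\frac{c_0}{\sqrt n\,(a+a')}\ge\frac{c_0}{2a\sqrt n+\sqrt{c_0}\,n^{1/4}} .
$$

By Le Cam's two-point argument [16], under one of the two models the error is at least $(a'-a)/(4(K+1))$ with probability at least $1/4$. Decreasing $c_K$ gives the claim. ∎

The family (7) also shows why the usual pointwise loss fails. If the features are independent noise, they overlap perfectly across ranks. Yet the distribution of a single (features, rank, click) record is the same for every $a$, while the position bias changes.

Thus, *once co-clicks are used, a stronger logging policy lowers the achievable error.* The hardest logs come from a policy that is close to random without being known to be random.

### 5.2 Misspecified relevance towers

Let $\pi$ be a ranker that orders a candidate set using only its features. Let $\ell_\pi(k)\ge0$ be the DCG discount that $\pi$ assigns to the document logged at rank $k$. Define its true and its inverse-propensity-weighted [10] value by

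$$
\mathrm{DCG}(\pi)=\mathbb E\sum_kR_k\ell_\pi(k),\qquad \mathrm{DCG}_w(\pi)=\mathbb E\sum_kw_kC_k\ell_\pi(k).
$$

The first quantity does not depend on the logging policy.

**Corollary 6 (Best ranker in any class).** *Let $\hat\pi$ maximize $\mathrm{DCG}_{\hat w}$ over an arbitrary class $\Pi$. On the event of Theorem 4,*

$$
\mathrm{DCG}(\hat\pi)\ge\exp\Big(-\min\Big\{\frac{\sqrt{K\eta}}\beta,\frac{\eta}{\min_l\Lambda_l}\Big\}\Big)\,\sup_{\pi\in\Pi}\mathrm{DCG}(\pi).
$$

*Proof.* By (1), $v_{\min}\mathrm{DCG}(\pi)\le\mathrm{DCG}_{\hat w}(\pi)\le v_{\max}\mathrm{DCG}(\pi)$ for every $\pi$. Also, $\log(v_{\max}/v_{\min})\le\sum_lt_l(\hat w)$. Theorem 4 and the Cauchy–Schwarz inequality bound this sum. ∎

Thus, *the best ranker in a misspecified class can be learned from deterministic, confounded logs.*

## 6 RQ3: The Additive Model

We now turn to the model analyzed in [8]. Relevance is a logit $\gamma$, Assumptions 1 and 2 hold with $\gamma$ in place of $R$, and

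$$
P(C_k=1\mid q,\text{candidates})=\sigma(Z_k),\qquad Z_k=\theta_k+\gamma_k ,
$$

where $\sigma$ is the sigmoid. We assume that these probabilities lie in $[\beta,1-\beta]$. Each list is displayed $T$ times, always in the same order, with conditionally independent clicks.

### 6.1 A convex estimator

Let $g_k=\mathbb E\gamma_k$, with average $\bar g$. Put $G_j=\sum_{i\le j}(g_i-\bar g)$ and $G_0=G_K=0$, and let

$$
D_j=g_j-g_{j+1}=2G_j-G_{j-1}-G_{j+1}.
$$

Both $G_j$ and $D_j$ are nonnegative by Assumption 2. The first case of (3) does not use the sign of $\rho$, so

$$
\mathbb E\sum_i\gamma_{j_i}\Big(\gamma_i-\frac1K\sum_k\gamma'_k\Big)=0 .
$$

Split each expectation into a covariance and a product of means. The products sum to $g_{j+1}G_j-g_jG_j$, and the covariances are unchanged by adding $\theta$. Hence

$$
A_j:=\sum_i\operatorname{Cov}\Big(Z_{j_i},\,Z_i-\frac1K\sum_kZ'_k\Big)=G_jD_j . \tag{8}
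$$

To estimate logits we use harmonic numbers, a device from entropy estimation [6]. Let $\psi(N)=\sum_{t=1}^N1/t$. If rank $k$ receives $N_k$ clicks in its $T$ impressions, set $Y_k=\psi(N_k)-\psi(T-N_k)$.

Let $\bar Y_k$ be the sample mean of $Y_k$ over the $n$ contexts. Let $\hat A_j$ be the positive part of the left side of (8), computed from the empirical covariances of $Y$ and $Y'$. Define

$$
\hat G=\operatorname*{arg\,min}_{x\ge0,\ x_0=x_K=0}\ \frac12\sum_{k=1}^K(x_k-x_{k-1})^2-\sum_j\hat A_j\log x_j,
\qquad
\hat\theta_k=\bar Y_k-(\hat G_k-\hat G_{k-1}),
$$

where terms with $\hat A_j=0$ are omitted. The objective is strictly convex and coercive, so the minimizer is unique.

**Theorem 7 (Recovery in the additive model).** *Let $L=1+\log(T/\beta)$ and*

$$
\eta'=8KL^2\Big(\sqrt{2\log(6K^2/\delta)/n}+e^{-\beta T}/\beta\Big).
$$

*With probability at least $1-\delta$,*

$$
\big\|\hat\theta-\theta-\bar g\mathbf 1\big\|_2\le\eta'+\Big(\sum_j\min\Big\{\eta',\frac{\eta'^2}{A_j}\Big\}\Big)^{1/2}.
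$$

*Proof.* *Stability.* Put $\hat D_j=2\hat G_j-\hat G_{j-1}-\hat G_{j+1}$. The optimality conditions are $\hat G_j\ge0$, $\hat D_j\ge0$ and $\hat G_j\hat D_j=\hat A_j$. Summation by parts, (8) and the AM–GM inequality give

$$
\begin{aligned}
\sum_k\big(\hat G_k-\hat G_{k-1}-(g_k-\bar g)\big)^2
&=\sum_j(\hat G_j-G_j)(\hat D_j-D_j)\\
&=\sum_j\big(\hat A_j+A_j-\hat G_jD_j-G_j\hat D_j\big)\\
&\le\sum_j\Big(\sqrt{\hat A_j}-\sqrt{A_j}\Big)^2 .
\end{aligned} \tag{9}
$$

*Bias.* Let $N\sim\mathrm{Bin}(T,s)$. The formula $\psi(N)=\int_0^1\frac{1-x^N}{1-x}\,dx$ gives $\mathbb E\psi(N)=\sum_{t=1}^T(1-(1-s)^t)/t$. So

$$
\mathbb E[\psi(N)-\psi(T-N)]=\sum_{t=1}^T\frac{s^t-(1-s)^t}{t}.
$$

The infinite series equals $\log(s/(1-s))$. For $s\in[\beta,1-\beta]$, its remainder has absolute value at most $\tau=e^{-\beta T}/\beta$. Given the context and candidates, the $2K$ variables $Y_k,Y'_k$ are therefore independent, with means within $\tau$ of $Z_k,Z'_k$. All of these variables are bounded by $L$ in absolute value.

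*Sampling error.* Let $\epsilon=\sqrt{2\log(6K^2/\delta)/n}$. We use at most $3K^2$ empirical means and products, and each product involves two different documents. By Hoeffding's inequality, with probability at least $1-\delta$, every mean is within $L\epsilon+\tau$ of the corresponding moment of $Z,Z'$, and every product is within $L^2\epsilon+2L\tau$.

Each covariance then has error at most $4L^2(\epsilon+\tau)$. Since $A_j\ge0$, we get $|\hat A_j-A_j|\le\eta'$, so each term on the right of (9) is at most $\min\{\eta',\eta'^2/A_j\}$. Finally, $\mathbb EZ_k-(g_k-\bar g)=\theta_k+\bar g$ and $\|\bar Y-\mathbb EZ\|_2\le\sqrt K(L\epsilon+\tau)\le\eta'$. The triangle inequality completes the proof. ∎

### 6.2 Repeated impressions are necessary

For fixed $K$ and $\beta$, Theorem 7 reaches accuracy $\varepsilon$ with $T=O(\log(1/\varepsilon))$ and enough contexts. The next result, proved in Appendix A, shows that this order cannot be improved.

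**Theorem 8 (Lower bound on impressions).** *For each $K\ge2$ there is a constant $M_K$ such that, for every $T\ge1$, two additive models satisfying the assumptions above with $\beta=0.1$ give the same law of all observed clicks, while their values of $\theta_1-\theta_2$ differ by $e^{-M_KT}$.*

Thus, *the additive model needs no swaps either, but unlike the multiplicative model it needs logarithmically many impressions per list.*

## 7 Discussion

### 7.1 Practical implications

Flattening click logs into one record per document discards the information that separates position bias from hidden confounding. It can be retained in two $K\times K$ tables, of click products within and between paired lists. Position bias can then be estimated first and held fixed while the relevance tower is trained, so that errors of that tower cannot leak into it.

Inequality (5) holds for every $w$. The output of any optimizer can therefore be certified by evaluating $\hat\Phi$. The proof of Theorem 4 also covers small violations of the model: it only needs the empirical co-click rates to be within $\epsilon$ of those of some model that satisfies the assumptions.

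### 7.2 Limitations

Neither the monotonicity assumption nor the pairing of lists can simply be dropped. Appendix B proves the following.

**Proposition 9 (Role of the assumptions).** *In model (1), the ratios of the $p_k$ are not identified*

1. *for $K=2$, if Assumption 2 is removed;*
2. *for any $K\ge2$, if only one list is observed per context.*

The second case matters for web search with one fixed candidate set per query. There, our results apply only if queries can be paired so that they share a candidate law. Whether monotonicity is needed for long lists remains open.

We also assume that all $K$ candidates are displayed. This covers retrieval by a fixed threshold, but not the top $K$ of a larger pool. Cascade behavior and session-specific attention create co-click correlations that our estimators would attribute to the policy.

Finally, the powers of $K$ and $\beta$ in Theorem 4 are not optimized, and we do not know how to minimize $\hat\Phi$ in time polynomial in $K$. We have not evaluated the estimators empirically.

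## 8 Conclusion

We asked whether position bias can be recovered when a deterministic ranker uses information that the learner cannot see. For paired lists of i.i.d. candidates and a monotone score, it can. Sorting correlates the relevances at different ranks, and these correlations determine the confounding that the sorting caused. In the multiplicative model, one impression per document suffices, and the optimal error falls from $n^{-1/4}$ to $n^{-1/2}$ as the policy gets stronger. In the additive model, a convex program succeeds with logarithmically many impressions per list.

## A Proof of Theorem 8

Use a single context and the score $S=-U$. In the first model, $\theta_k=-k/K$, and given $U=u$ the logit $\gamma$ has density $\xi_u(\gamma)=\frac12+\frac14(1-2u)\gamma$ on $[-1,1]$. This density is at least $1/4$, and its mean is $(1-2u)/6$.

In the second model, $\theta'_1=\theta_1+\Delta$ with $0<\Delta\le1/K$, and $\theta'_k=\theta_k$ for $k>1$. We perturb the densities to hide this change. Implied constants below depend only on $K$.

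Let $\phi_{k,t}(\gamma)=\sigma(\theta'_k+\gamma)^t$ for $1\le t\le T$. We claim that every function $f=a_0+\sum_{k,t}a_{k,t}\phi_{k,t}$ satisfies

$$
\sum_{k,t}|a_{k,t}|\le e^{O(T)}\|f\|_{L^1[-1,1]} . \tag{10}
$$

Substitute $z=e^{-\gamma}\in[1/e,e]$. Then $\phi_{k,t}=\big(e^{\theta'_k}/(z+e^{\theta'_k})\big)^t$, so

$$
f=\frac{P(z)}{\prod_k(z+e^{\theta'_k})^T},\qquad \deg P\le KT,\qquad \|P\|_{L^1[1/e,e]}\le e^{O(T)}\|f\|_{L^1}.
$$

The Legendre polynomial of degree $r$ for $[1/e,e]$ is bounded by $1$ on that interval and by $e^{O(r)}$ on the complex disc $|z|\le3$. Expanding $P$ in these polynomials gives $|P|\le e^{O(T)}\|f\|_{L^1}$ on the disc.

The poles $-e^{\theta'_k}$ are at least $1/(eK)$ apart, and the numbers $a_{k,t}e^{t\theta'_k}$ are the Laurent coefficients of $f$ at them. Cauchy's formula on circles of radius $1/(3eK)$ around the poles proves (10).

For $u\in\{0,1\}$, consider the linear functional

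$$
f\mapsto\sum_{k,t}a_{k,t}\int\xi_u(\gamma)\big(\sigma(\theta_k+\gamma)^t-\phi_{k,t}(\gamma)\big)\,d\gamma .
$$

Each integral has absolute value at most $T\Delta$. By (10), the functional has norm at most $e^{O(T)}\Delta$ with respect to $L^1$. By the Hahn–Banach theorem, it equals $f\mapsto\int\zeta_uf$ for some $\zeta_u$ with $\|\zeta_u\|_\infty\le e^{O(T)}\Delta$. Taking $f=1$ gives $\int\zeta_u=0$.

Choose $\Delta=e^{-M_KT}$ with $M_K$ so large that $\Delta\le 1/K$ and $\|\zeta_u\|_\infty\le1/24$. Then $\xi'_u=\xi_u+(1-u)\zeta_0+u\zeta_1$ is a probability density. Its mean is affine in $u$ with slope at most $-1/3+1/12<0$, so Assumption 2 holds. Since $\xi_u$ is affine in $u$,

$$
\int\xi'_u(\gamma)\,\sigma(\theta'_k+\gamma)^t\,d\gamma=\int\xi_u(\gamma)\,\sigma(\theta_k+\gamma)^t\,d\gamma
\qquad\text{for all }u,\ k\text{ and }t\le T .
$$

Given the quantiles, the ranks are independent, and these moments determine the law of the $T$ clicks at each rank. So the two models give the same law of clicks. All click probabilities lie in $[\sigma(-2),\sigma(1)]\subset[0.1,0.9]$. ∎

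## B Proof of Proposition 9

*Part 1.* Take (7) with $K=2$ and parameters $a$ and $-a$, where $a\ne0$. This exchanges $m_1$ and $m_2$. Both models have $\mathbb EC_1=\mathbb EC_2=1/4$ and $\mathbb E[C_1C_2]=1/(64m_1m_2)$, so their clicks have the same law. Their ratios $p_1/p_2$ are reciprocal and different from $1$.

*Part 2.* Consider models with $R=\rho(U)$, where in each context $\rho$ is nonincreasing with values in $[1/4,3/4]$. Let $\mathcal M$ be the set of their moment vectors $x_\omega=\mathbb E\prod_{k\in\omega}R_k$, indexed by $\omega\subseteq\{1,\dots,K\}$. This set is convex, because contexts can be mixed. We show that it spans $\mathbb R^{2^K}$.

Suppose that $\sum_\omega a_\omega\mathbb E\prod_{k\in\omega}\rho(U_k)=0$ for every such $\rho$. For any polynomial $\phi$, the function $\rho_{1/4}+t\phi$ is admissible when $|t|$ is small. The identity is polynomial in $t$, so it holds for all $t$, and hence for every polynomial $\rho$. Scaling $\rho$ separates the sets by their size $s$. This gives $a_\emptyset=0$ and, for each $s\ge1$,

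$$
\int_{0<u_1<\dots<u_s<1}\ \prod_{r=1}^s\rho(u_r)\sum_{|\omega|=s}a_\omega f_\omega(u)\,du=0,
$$

where $f_\omega$ is the joint density of $(U_k)_{k\in\omega}$.

By polarization, the symmetric extension of $\sum_{|\omega|=s}a_\omega f_\omega$ to $[0,1]^s$ is orthogonal to all products of univariate polynomials, so it vanishes. The $f_\omega$ are positive multiples of distinct monomials of degree $K-s$ in the $s+1$ spacings of $u$. They are therefore linearly independent, and all $a_\omega$ are zero.

It follows that $\mathcal M$ has an interior point $x$ relative to the hyperplane $x_\emptyset=1$. Let $p_k=1/2$ for all $k$. For every $p'$ close enough to $p$, the vector $x'_\omega=x_\omega\prod_{k\in\omega}(p_k/p'_k)$ also lies in $\mathcal M$. The models $(p,x)$ and $(p',x')$ have the same moments $\mathbb E\prod_{k\in\omega}C_k$ for all $\omega$, and so the same law of clicks on a single list. ∎
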